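# THE MAX-FLOW MIN-CUT PROPERTY FOR THREE CLASSES OF CUBOIDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Abdi, Cornuéjols, Guričanová and Lee conjectured that the cuboid of a strictly polar set has the max-flow min-cut property whenever all of its induced clutters do. We prove this for three classes of sets: those of degree at most 8, those whose induced clutters have members of cardinality at most 2, and a class containing all sets whose induced clutters have minimal covers of cardinality at most 3. For the first two classes, the max-flow min-cut property turns out to be exactly idealness together with strict polarity, so the Replication Conjecture holds there. It follows that every proper minor of the 716 ideal minimally non-packing cuboids found by those authors has the max-flow min-cut property. We also answer their question on extremal strictly non-polar sets: for $k\ge 2$, the only one of degree $k$ and dimension $2k+1$ is $R_5$. The conjecture remains open for general sets.

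## CONTENTS

1. Introduction
2. Gaps and mates
3. The Replication Conjecture in small degree or rank
4. Strictly non-polar sets of dimension $2k+1$
5. Concluding remarks and open questions

## 1. INTRODUCTION

Let $\mathcal C$ be a clutter over ground set $E$, and let $w\in\mathbb Z_+^E$. Write $\tau(\mathcal C,w)$ for the least weight of a cover. Write $\nu(\mathcal C,w)$ for the largest number of members, repetitions allowed, that use each element $e$ at most $w_e$ times.

The clutter has the *max-flow min-cut (MFMC) property* if $\tau(\mathcal C,w)=\nu(\mathcal C,w)$ for all $w$. The trivial clutters $\{\}$ and $\{\emptyset\}$ have it by convention. The clutter *packs* if equality holds for $w=\mathbf 1$, and it has the *packing property* if all of its minors pack. It is *ideal* if $\{x\ge \mathbf 0: x(C)\ge1\ \forall C\in\mathcal C\}$ is an integral polyhedron.

Idealness and the MFMC property pass to minors [12]. In particular, the MFMC property implies the packing property. Conforti and Cornuéjols proposed the converse.

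**The Replication Conjecture** ([7]). *The packing property implies the MFMC property.*

This is known for binary clutters [12], for clutters whose members meet every minimal cover at most twice [8], and for clutters coming from vector spaces over finite fields [5]. See [6] for a recent case from commutative algebra. The earlier result closest to ours is that of Abdi, Cornuéjols and Lee [3], who verified the conjecture for a class of cuboids in their study of resistant sets.

A nontrivial clutter is *intersecting* if it has neither a cover of cardinality one nor two disjoint members [2]. Deleting the elements of weight 0 and contracting those of weight at least 2 gives the following.

**Remark 1.1.** *If $\mathcal C$ has no intersecting minor, $k\le 2$ and $\tau(\mathcal C,w)\ge k$, then $\nu(\mathcal C,w)\ge k$.*

Our subject is what happens for $k\geq 3$ when the clutter is a cuboid.

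**1.1. Cuboids.** We recall the setting of [1]. Call the elements of $[2n]$ *literals*. Coordinate $i$ carries the *pair* $\{2i-1,2i\}$, and $\bar\ell$ denotes the other literal in the pair of $\ell$. We identify a point $x\in\{0,1\}^n$ with the set
$$\{2i-1:x_i=1\}\cup\{2i:x_i=0\}.$$
A set $S\subseteq\{0,1\}^n$ thereby becomes a clutter over $[2n]$, denoted $\operatorname{cuboid}(S)$. The *induced clutter* of $S$ at a point $x$ is $\operatorname{cuboid}(S)/x$. Its members are the minimal sets of the form $y-x$ with $y\in S$.

Points of $S$ are *feasible*, and the other points are *infeasible*. The *degree* of $S$ is the largest number of infeasible neighbors that an infeasible point has in the hypercube. A *restriction* of $S$ is obtained by fixing some coordinates and then dropping them. The set $S$ is

- *cube-ideal* if $\operatorname{conv}(S)$ is cut out of $[0,1]^n$ by inequalities $\sum_{i\in I}x_i+\sum_{i\in J}(1-x_i)\ge1$ with $I\cap J=\emptyset$;
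- *polar* if it contains two antipodal points or its points agree on some coordinate;
- *strictly polar* if all of its restrictions are polar;
- *strictly non-polar* if it is not polar but its proper restrictions are;
- *critically non-polar* if it is strictly non-polar and every restriction over a single coordinate contains antipodal points.

We use the following facts.

**Theorem 1.2** ([1], Theorems 1.6 and 1.8, Propositions 3.1 and 3.7). *Let $S\subseteq\{0,1\}^n$.*

1. *$S$ is cube-ideal if and only if $\operatorname{cuboid}(S)$ is ideal, if and only if all induced clutters of $S$ are ideal.*
2. *$S$ is strictly polar if and only if $\operatorname{cuboid}(S)$ has no intersecting minor.*
3. *If $S$ is critically non-polar, then no proper minor of $\operatorname{cuboid}(S)$ is intersecting.*

**1.2. Locality of the max-flow min-cut property.** For strictly polar sets, the packing property can also be read off the induced clutters ([1], Theorem 1.11). The reason is that every pair is a cover. A minor with covering number at least three must therefore contract a literal from each pair. With weights this reason disappears, since a pair may be heavy, and the weighted statement was left open.

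**Conjecture 1.3** ([1], Conjecture 7.2). *If $S$ is strictly polar and its induced clutters have the MFMC property, then so does $\operatorname{cuboid}(S)$.*

A *clause* of $S$ is a minimal cover of $\operatorname{cuboid}(S)$ that is not a pair. A clause contains no pair, and the minimal covers of the induced clutter at $x$ are the clauses disjoint from $x$. Two clauses *clash* on a coordinate if they contain opposite literals of it. The *rank* of $S$ is the largest cardinality of a member of an induced clutter. In §2 we prove the following.

**Theorem 1.4.** *Let $S$ be a strictly polar set that satisfies at least one of the following conditions:*

- **(D)** *$S$ has degree at most 8;*
- **(R)** *$S$ has rank at most 2;*
- **(C)** *no clause of cardinality at least 4 clashes on exactly one coordinate with a clause of cardinality at least 3.*

*Then $\operatorname{cuboid}(S)$ has the MFMC property if and only if all induced clutters of $S$ have it.*

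None of the conditions bounds the dimension. Condition (C) holds when all clauses have cardinality at most 3.

It also holds when each connected component of infeasible points has a point common to all of its maximal subcubes. Indeed, the points disjoint from a clause form a maximal infeasible subcube, and two clauses clash exactly once when their subcubes are disjoint and adjacent. Up-monotone sets are of this kind, so every clutter is an induced clutter of some set satisfying (C).

**1.3. The Replication Conjecture.** By [1, Theorem 4.13], an ideal minimally non-packing clutter over at most 8 elements has covering number two. This does not settle weighted packing for such clutters, because replicating elements enlarges the ground set. In §3 we use Theorem 1.4 to handle the weights.

**Theorem 1.5.** *An ideal clutter over at most 8 elements with no intersecting minor has the MFMC property.*

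This lets us drop the hypothesis on the induced clutters in two of the three classes.

**Theorem 1.6.** *Let $S$ have degree at most 8 or rank at most 2. Then the following statements are equivalent:*

- (i) *$\operatorname{cuboid}(S)$ has the MFMC property;*
- (ii) *$\operatorname{cuboid}(S)$ has the packing property;*
- (iii) *$S$ is cube-ideal and strictly polar.*

For degree at most 8, the implication (iii) ⇒ (ii) is [1, Corollary 4.14]. We obtain a similar strengthening for critically non-polar sets.

**Theorem 1.7.** *Let $S$ be cube-ideal and critically non-polar, of degree at most 8 or rank at most 2. Then every proper minor of $\operatorname{cuboid}(S)$ has the MFMC property.*

In particular, the 716 ideal minimally non-packing cuboids of [1, Theorem 6.8] are excluded minors for the MFMC property.

**1.4. Extremal strictly non-polar sets.** A strictly non-polar set of degree $k\ge2$ has dimension at most $2k+1$ ([1], Theorem 1.20). For $k=2$, exactly one set attains this bound up to twisting and relabeling coordinates ([4], Theorem 1.9). It is called $R_5$. Question 6.4 of [1] asks whether any other set attains the bound. In §4 we show that none does.

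**Theorem 1.8.** *A strictly non-polar set of degree $k\ge3$ has dimension at most $2k$.*

## 2. GAPS AND MATES

This section is devoted to the following statement.

**Theorem 2.1.** *Suppose that all induced clutters of $S\subseteq\{0,1\}^n$ have the MFMC property. Let $J$ be a set of literals containing no pair. If $\operatorname{cuboid}(S)/J$ has no intersecting minor and lacks the MFMC property, then $S$ satisfies none of* (C), (R), (D).

Taking $J=\emptyset$ and applying Theorem 1.2 (2) gives one direction of Theorem 1.4. The other direction holds because induced clutters are minors of the cuboid.

For the rest of the section, assume the hypotheses of Theorem 2.1.

**2.1. Finding a gap.** Enlarge $J$ to be maximal subject to the hypotheses, and let $\mathcal D:=\operatorname{cuboid}(S)/J$. As $\mathcal D$ is not an induced clutter, some pair $\{z,\bar z\}$ is disjoint from $J$. By maximality, both $\mathcal D/z$ and $\mathcal D/\bar z$ have the MFMC property.

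Choose $k$ as small as possible such that
$$\tau(\mathcal D,w)\ge k>\nu(\mathcal D,w)$$
for some $w$, and fix such a $w$. By Remark 1.1, $k\ge3$.

Call a $k$-tuple of points of $S$ *admissible* if every literal $\ell\notin J\cup\{z,\bar z\}$ lies in at most $w_\ell$ of its points. Its *height* is the number of its points that contain $z$. Points of a tuple are always counted with multiplicity.

**Lemma 2.2.** *There are integers $j\ge0$ and $g\ge2$, and admissible tuples $A$ and $B$ of heights $j$ and $j+g$, such that no admissible tuple has a height strictly between these two.*

*Proof.* Since $\{z,\bar z\}$ is a cover of $\mathcal D$, the interval $[k-w_{\bar z},\,w_z]$ contains an integer. No admissible tuple has its height in this interval, as $\nu(\mathcal D,w)<k$.

The MFMC property of $\mathcal D/\bar z$ gives an admissible tuple of height at most $w_z$, hence below the interval. That of $\mathcal D/z$ gives one of height at least $k-w_{\bar z}$, hence above it. Take the admissible heights nearest to the interval on its two sides. □

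Let $w^t$ be obtained from $w$ by giving $z$ weight $t$ and $\bar z$ weight $k-t$. A packing of $k$ members for $w^t$ comes from an admissible tuple of height exactly $t$. Thus $\nu(\mathcal D,w^{j+1})<k$.

**2.2. Mates.** We now attach to each point of $A$ a cover that explains why the height cannot be raised by one. The idea of assigning such covers to the members of a near-packing, and the name "mate", come from Guenin's proof [9] of Seymour's theorem on binary clutters.

**Lemma 2.3.** *Every point $a$ of $A$ has a* mate, *that is, a clause $M$ disjoint from $J$ such that*

- (a) *$\bar z\in M$;*
- (b) *each of the other $k-1$ points of $A$ meets $M$ exactly once;*
- (c) *each $\ell\in M-\{\bar z\}$ lies in exactly $w_\ell$ points of $A$;*
- (d) *$|a\cap M|\ge g+1$, and if equality holds, then every point of $B$ meets $M$ exactly once.*

*Proof.* Put $w':=w^{j+1}-\chi_{a-J}$ and $w'':=w^j-\chi_{a-J}$. Both vectors are nonnegative, because $A$ is admissible of height $j$ and $1\le j+1\le k-1$.

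We have $\nu(\mathcal D,w')<k-1$, since otherwise adding $a$ would give $\nu(\mathcal D,w^{j+1})\ge k$. By the choice of $k$, some minimal cover $M$ of $\mathcal D$ has $w'(M)\le k-2$. On the other hand, the other points of $A$ respect the weights $w''$, so $w''(M)\ge k-1$.

As $w''-w'=\chi_{\{\bar z\}}-\chi_{\{z\}}$, it follows that $\bar z\in M$, $z\notin M$ and $w''(M)=k-1$. The set $M$ is a minimal cover of $\operatorname{cuboid}(S)$ disjoint from $J$, and it is not a pair, so it is a clause. The equality $w''(M)=k-1$ gives (b) and (c). Finally,
$$k\le\sum_{b\in B}|b\cap M|\le w^{j+g}(M)=k-1+|a\cap M|-g,$$
which gives (d). □

Exchanging $z$ with $\bar z$ and $A$ with $B$ shows that every point of $B$ has a mate as well. That mate contains $z$.

**2.3. Two mates that clash once.**

**Lemma 2.4.** *Condition* (C) *fails.*

*Proof.* Choose a point $a$ of $A$ and a point $b$ of $B$ such that
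$$z\in a,\qquad\text{or}\qquad \bar z\in b,\qquad\text{or}\qquad g\ge3.\tag{1}$$
This can be done: if neither of the first two options is available, then $j=0$ and $g=k\ge3$.

Let $M,M'$ be mates of $a,b$. By (d), both have cardinality at least 3. By (a), (d) and (1), one of them has cardinality at least 4. They clash on the coordinate of $z$.

Suppose that they clash on a second coordinate, say $p\in M$ and $\bar p\in M'$. By Lemma 2.3,
$$w^j(M)+w^j(M')=(k-1+|a\cap M|)+(k-1+|b\cap M'|-g).$$
The pairs $\{z,\bar z\}$ and $\{p,\bar p\}$ each have weight at least $k$. Every other literal of $a\cap M$ or $b\cap M'$ has weight at least 1. Hence the same sum is at least
$$2k+|a\cap M|-|a\cap\{\bar z,p\}|+|b\cap M'|-|b\cap\{z,\bar p\}|.$$
Therefore $|a\cap\{\bar z,p\}|+|b\cap\{z,\bar p\}|\ge g+2$. This forces $g=2$, $\bar z\in a$ and $z\in b$, contrary to (1). □

**2.4. The mates lie in one induced clutter.** The exchange of $z$ and $\bar z$ replaces $j$ by $k-j-g$, so we may assume that $j\le k-j-g$. Put $m:=k-j$. Then $2m\ge k+g\ge5$, and so
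$$m\ge3,\qquad j\le m-g.\tag{2}$$
Write $A=(a_1,\dots,a_k)$, where $a_1,\dots,a_m$ contain $\bar z$ and the remaining $j$ points contain $z$. Let $M_i$ be a mate of $a_i$, and define
$$U:=\bigcup_{i=1}^kM_i,\qquad G:=\bigcap_{i=1}^kM_i,\qquad P_i:=(a_i\cap M_i)-\{\bar z\}\quad(i\le m).$$

**Lemma 2.5.** *For $i\le m$, we have $|P_i|\ge g$ and $a_i\cap U=P_i\cup\{\bar z\}$, and $P_i$ is disjoint from $M_l$ for all $l\ne i$. Moreover, some point $u\in\{0,1\}^n$ is disjoint from $U$.*

*Proof.* By (a) and (b), $a_i\cap M_l=\{\bar z\}$ whenever $i\le m$ and $l\ne i$. Together with (d), this proves the first statement.

Given two mates $M_i$ and $M_l$, use (2) to choose $h\le m$ different from $i$ and $l$. The point obtained from $a_h$ by replacing $\bar z$ with $z$ is disjoint from both mates, so they do not clash. Thus $U$ contains no pair, and $u$ exists. □

The point $u$ is infeasible, and $M_1,\dots,M_k$ are covers of the induced clutter at $u$.

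**Lemma 2.6.** *Condition* (R) *fails.*

*Proof.* Let $N:=U-(\{\bar z\}\cup P_1\cup\dots\cup P_m)$. For a set $X$ of literals, put
$$\varphi(X):=\sum_{i=1}^m|X\cap N\cap M_i|.$$
Lemma 2.5 gives $\varphi(a_i)=0$ for $i\le m$, and (b) gives $\varphi(a_i)\le m$ for $i>m$. By (c), the tuple $B$ uses no literal of $N$ more often than $A$ does. Therefore
$$\sum_{b\in B}\varphi(b)\le jm.$$

Suppose that $S$ has rank at most 2. Let $b$ be one of the $j+g$ points of $B$ containing $z$. Then $b-u$ contains a member $C$ of the induced clutter at $u$. This member avoids $\bar z$, has at most two literals, and meets each of $M_1,\dots,M_m$.

A literal of $P_i$ lies in only one of these $m\ge3$ covers, so $C$ has at most one literal in $P_1\cup\dots\cup P_m$. Hence $\varphi(b)\ge\varphi(C)\ge m-1$.

It follows that $(j+g)(m-1)\le jm$, that is, $g(m-1)\le j$. As $g\ge2$, this contradicts (2). □

**Lemma 2.7.** *Condition* (D) *fails.*

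*Proof.* Call a coordinate *open* if it carries no literal of $G$. The neighbor of $u$ across an open coordinate is disjoint from some $M_i$, so it is infeasible. It therefore suffices to find nine open coordinates.

Distinct literals of $U-G$ lie on distinct open coordinates. In particular, $P_1,\dots,P_m$ provide at least $gm$ of them. So we may assume that $g=2$.

*Case 1: $j=0$.* Here $B$ has two points $b,b'$ containing $z$, and a point $b_0$ containing $\bar z$. By (c) and Lemma 2.5, the literals of $P_i$ have weight 1, and the other literals of $M_i-\{\bar z\}$ have weight 0. Both $b$ and $b'$ meet $M_i$, so they contain different literals of $P_i$. This gives $2k\ge6$ open coordinates on which $b$ and $b'$ differ.

Let $Q$ be the intersection of $b_0$ with its mate. By Lemma 2.3 applied to $B$, we have $|Q|\ge3$ and $z,\bar z\notin Q$, and both $b$ and $b'$ avoid $Q$. On the coordinates of $Q$, then, $b$ and $b'$ agree with each other and differ from $b_0$. These coordinates have not been counted yet.

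They are also open. Indeed, the literals of $G-\{\bar z\}$ have weight 0, so all points of $B$ agree on their coordinates. We have found nine open coordinates.

*Case 2: $j\ge1$.* The set $a_k\cap M_k$ has at least three literals, none of them in any $P_i$. At most one of them is in $G$, because $a_k$ meets $M_1$ only once. This brings the number of open coordinates to at least $2m+2$. We are done unless
$$m=3,\qquad |P_1|=|P_2|=|P_3|=2,\qquad |a_k\cap M_k|=3.$$
In that case (2) gives $j=1$ and $k=4$, and equality holds in (d) for all four mates.

The tuple $B$ now has three points containing $z$ and one point $b_0$ containing $\bar z$. By (d), $b_0\cap U=\{\bar z\}$. Again let $Q$ be the intersection of $b_0$ with its mate, and take $q\in Q$. Then $q\notin\{z,\bar z\}$, and so $q\notin U$.

The other three points of $B$ avoid $q$, so they contain $\bar q$. But by (c) and Lemma 2.5, a literal of $U-\{\bar z\}$ has weight at most 2, as it lies in at most one of $a_1,a_2,a_3$. Hence $\bar q\notin U$ as well. Thus $Q$ provides three further open coordinates. □

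Lemmas 2.4, 2.6 and 2.7 prove Theorem 2.1, and with it Theorem 1.4.

## 3. THE REPLICATION CONJECTURE IN SMALL DEGREE OR RANK

In this section we prove Theorems 1.5, 1.6 and 1.7.

**3.1. Clutters over at most 8 elements.** The blocker of an ideal clutter is ideal [10]. Consequently, if $\mathcal C$ is ideal, then
$$\Pi(\mathcal C):=\{x\in[0,1]^E:x(M)\ge1\text{ for every minimal cover }M\}$$
is an integral polytope. Its vertices are the incidence vectors of the sets that contain a member (see [1], Proposition 1.1).

*Proof of Theorem 1.5.* Let $\mathcal C$ be a counterexample whose ground set $E$ is as small as possible. Then every proper minor of $\mathcal C$ has the MFMC property. Choose $k$ as small as possible such that $\tau(\mathcal C,w)\ge k>\nu(\mathcal C,w)$ for some $w$, and then choose $w$ coordinatewise minimal. By Remark 1.1, $k\ge3$.

We have $1\le w_e\le k-1$ for every element $e$, since otherwise deleting or contracting $e$ would give a smaller counterexample. Call a cover *tight* if it has weight $k$. Tight covers are minimal covers and have at least two elements. By the minimality of $w$, every element lies in a tight cover.

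**Claim 1.** *Every tight cover has at least three elements.*

*Proof of Claim.* Suppose that $\{e,f\}$ is a tight cover. Let $S\subseteq\{0,1\}^{E-\{f\}}$ consist of the vertices of the face $x_e+x_f=1$ of $\Pi(\mathcal C)$, with coordinate $f$ dropped. No other minimal cover contains both $e$ and $f$. Substituting $x_f=1-x_e$ in the description of the face therefore shows that $S$ is cube-ideal.

Take an integer $h\ge1$ and an integral vector $v\in h\cdot\operatorname{conv}(S)$, and extend it by $v_f:=h-v_e$. Then $\tau(\mathcal C,v)\ge h$, and
$$v\text{ is a sum of }h\text{ points of }S\iff\nu(\mathcal C,v)\ge h.\tag{3}$$
The forward implication is clear. Conversely, in a packing of $h$ members, each member contains exactly one of $e,f$, and the weights of $e$ and $f$ are used up. Every other element $i$ has $v_i\le h$, so it can be added to some of the $h$ sets until it lies in exactly $v_i$ of them. This proves (3).

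Next we show that $S$ is strictly polar. Consider a subcube whose feasible points do not agree on any of its free coordinates. Each covering inequality in the description of $\operatorname{conv}(S)$ either has a term fixed to 1 on the subcube, or has at least two free terms. Hence the center of the subcube lies in $\operatorname{conv}(S)$. By Remark 1.1 and (3) with $h=2$, the center is the midpoint of two points of $S$. These points are antipodal in the subcube.

By Theorem 1.2, the induced clutters of $S$ are ideal and have no intersecting minor. They have $|E|-1$ elements, so they have the MFMC property. As $S$ has degree at most 7, Theorem 1.4 shows that $\operatorname{cuboid}(S)$ has the MFMC property.

Give the literals of coordinate $i$ the weights $w_i$ and $k-w_i$. Since $w/k$, with $f$ dropped, lies in $\operatorname{conv}(S)$, every cover of the cuboid has weight at least $k$. A packing of $k$ members uses up all these weights, so it writes $w$ as a sum of $k$ points of $S$. By (3), $\nu(\mathcal C,w)\ge k$, a contradiction. ◇

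**Claim 2.** $k\ge4$.

*Proof of Claim.* If $k=3$, then Claim 1 forces $w=\mathbf 1$. So $\mathcal C$ is an ideal minimally non-packing clutter over at most 8 elements with covering number three. This contradicts [1, Theorem 4.13], quoted in §1.3. ◇

Since $\mathcal C$ is ideal, it has a fractional packing of value $k$ for the weights $w$. By complementary slackness, this packing uses up every weight, and each member in its support meets every tight cover exactly once. By Carathéodory's theorem we may write
$$w=\sum_{i=1}^sy_i\chi_{C_i},\qquad y_i>0,$$
where $C_1,\dots,C_s$ belong to that support and have linearly independent incidence vectors. Evaluating on a tight cover gives $\sum_i y_i=k$.

By the choice of $k$, for each $i$ there is a cover $M$ with
$$w(M)-|C_i\cap M|\le k-2.\tag{4}$$
Then $|C_i\cap M|\ge2$, so $M$ is not tight, and (4) now gives $|C_i|\ge3$. Also $y_i<1$. Otherwise $w-\chi_{C_i}$ would admit a fractional packing of value $k-1$, contrary to (4).

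The vector $\sum_i(1-y_i)\chi_{C_i}$ is integral, and its coefficients are positive with sum $s-k$. A proper convex combination of distinct $0,1$ vectors is not integral, so $s-k\ne1$. Hence $s\ge k+2\ge6$.

Let $T_1,\dots,T_\rho$ be tight covers whose incidence vectors form a basis for the span of all tight covers. Their union is $E$. They are orthogonal to the $s-1$ independent vectors $\chi_{C_i}-\chi_{C_1}$, $i\geq 2$, so $\rho\le8-(s-1)\le3$.

Each $C_i$ has at least three elements and meets each $T_l$ exactly once. Thus $\rho=3$, and every element of $C_i$ lies in exactly one $T_l$. Since the sets $C_i$ cover $E$, the sets $T_1,T_2,T_3$ are pairwise disjoint. Claim 1 now gives $|E|\ge9$, a contradiction. □

**3.2. From induced clutters to cuboids.**

**Lemma 3.1.** *Let $S$ be cube-ideal, of degree at most 8 or rank at most 2. Then every induced clutter of $S$ without an intersecting minor has the MFMC property.*

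*Proof.* The induced clutter at a feasible point is $\{\emptyset\}$. At an infeasible point it has one singleton member for each feasible neighbor. Deleting these elements leaves an ideal clutter $\mathcal C'$ without an intersecting minor. A singleton member $\{e\}$ adds $w_e$ to both $\tau$ and $\nu$, so it suffices to treat $\mathcal C'$.

If $S$ has degree at most 8, then $\mathcal C'$ has at most 8 elements, and Theorem 1.5 applies.

If $S$ has rank at most 2, then $\mathcal C'$ is the edge set of a graph. This graph is bipartite, because a shortest odd cycle would be a non-ideal deletion minor. Its incidence matrix is therefore totally unimodular, which gives the MFMC property. □

*Proof of Theorem 1.6.* We noted (i) ⇒ (ii) in the introduction. A clutter with the packing property is ideal [8] and has no intersecting minor, so (ii) ⇒ (iii) follows from Theorem 1.2. Finally, (iii) ⇒ (i) follows from Theorem 1.2 (2), Lemma 3.1 and Theorem 1.4. □

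*Proof of Theorem 1.7.* By Theorem 1.2 (3), no proper minor of $\operatorname{cuboid}(S)$ is intersecting. So the induced clutters of $S$ have the MFMC property by Lemma 3.1. Theorem 2.1 with $J=\{\ell\}$ then shows that $\operatorname{cuboid}(S)/\ell$ has the MFMC property for every literal $\ell$.

The clutter $\operatorname{cuboid}(S)\setminus\ell$ is obtained from $\operatorname{cuboid}(S)/\bar\ell\setminus\ell$ by adding $\bar\ell$ to every member. This operation replaces each of $\tau$ and $\nu$ by its minimum with $w_{\bar\ell}$, so it preserves the MFMC property. Every proper minor of the cuboid is a minor of some $\operatorname{cuboid}(S)/\ell$ or $\operatorname{cuboid}(S)\setminus\ell$, and the theorem follows. □

## 4. STRICTLY NON-POLAR SETS OF DIMENSION $2k+1$

In this section we prove Theorem 1.8. Let $S$ be strictly non-polar, of degree $k\ge3$ and dimension $n=2k+1$. Color each point according to whether it is feasible. Write $x+i$ for the neighbor of $x$ across coordinate $i$.

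For a point $x$, let $F(x)$ be the set of coordinates $i$ such that $x$ and $x+i$ have different colors, and let $I(x):=[n]-F(x)$. Define two graphs:

- $\Gamma_x$ has vertex set $I(x)$, and $ab$ is an edge if $x+a+b$ and $x$ have different colors;
- $H_x$ has vertex set $F(x)$, and $il$ is an edge if $x+i+l$ and $x$ have the same color.

We start from the structure found in [1].

**Lemma 4.1** ([1], Lemma 6.2 and the proof of Theorem 1.20 (4)). *Antipodal points have different colors. For every point $x$, the following statements hold:*

1. *$|I(x)|=k$, and $\Gamma_x$ is complete bipartite with parts whose sizes differ by at most one.*
2. *$H_x$ is triangle-free and has at most $k^2/4$ non-adjacent pairs.*
3. *Every minimal set of coordinates whose flipping changes the color of $x$ has cardinality at most 2.*

These statements are proved there for infeasible points. The antipodal map exchanges the colors, so they hold for feasible points too.

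We draw two consequences. By (3), no 3-dimensional subcube has exactly one point of a given color. By (2), the graph $H_x$ on $k+1$ vertices has at least $\lfloor(k+1)^2/4\rfloor$ edges. The equality case of Mantel's theorem [11] then shows that $H_x$ is complete bipartite.

*Proof of Theorem 1.8.* By the bound quoted in §1.4, it suffices to derive a contradiction from the existence of $S$.

**Claim 1.** *$k$ is even.*

*Proof of Claim.* Let $f$ be $1$ on $S$ and $-1$ elsewhere. By Lemma 4.1 (1), $\sum_if(x+i)=-f(x)$ for all $x$. A character of degree $d$ is an eigenvector of the hypercube with eigenvalue $n-2d$. So $f$ is a linear combination of characters of degree $k+1$, and the antipodal map multiplies it by $(-1)^{k+1}$. That map exchanges the colors, so $k$ is even. ◇

Put $h:=k/2\ge2$. For $a\in I(x)$, let
$$L_x(a):=F(x)-F(x+a).$$
The set $F(x+a)-F(x)$ is the neighborhood of $a$ in $\Gamma_x$, which has size $h$. As $|F(x+a)|=|F(x)|$, we get $|L_x(a)|=h$.

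**Claim 2.** *If $a,a'$ are distinct vertices in the same part of $\Gamma_x$, then $L_x(a)\cap L_x(a')=\emptyset$.*

*Proof of Claim.* Suppose that $i$ lies in both sets. Call the color of $x$ white and the other color black. Then $x+i$ is black, while
$$x,\quad x+a,\quad x+a',\quad x+a+a',\quad x+i+a,\quad x+i+a'$$
are white. So $i,a,a'$ are vertices of $H_{x+i}$, and $i$ is adjacent to neither $a$ nor $a'$. This graph is complete bipartite, so $a$ and $a'$ are non-adjacent too. Thus $x+i+a+a'$ is white. We have found a 3-dimensional subcube with exactly one black point, a contradiction. ◇

Fix a point $x$, let $I_1,I_2$ be the parts of $\Gamma_x$, and take distinct $a,a'\in I_1$. Put $y:=x+a$. Then
$$I(y)=I_1\cup L_x(a),\qquad F(y)=I_2\cup\big(F(x)-L_x(a)\big),\qquad L_y(a)=I_2.$$
The neighbors of $a$ in $\Gamma_y$ are the coordinates in $I(y)\cap F(x)=L_x(a)$. So the parts of $\Gamma_y$ are $I_1$ and $L_x(a)$. In particular, $a'$ is adjacent in $\Gamma_y$ to all of $L_x(a)$, which means that $L_x(a)\subseteq F(x+a+a')$. By symmetry, $L_x(a')\subseteq F(x+a+a')$.

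Now consider $L_y(a')=F(y)-F(x+a+a')$. By Claim 2 applied at $y$, it is disjoint from $L_y(a)=I_2$, so it lies in $F(x)-L_x(a)$. By the previous paragraph, it is also disjoint from $L_x(a')$.

Hence $L_x(a)$, $L_x(a')$ and $L_y(a')$ are pairwise disjoint subsets of $F(x)$, each of size $h$. This gives $3h\le2h+1$, contradicting $h\ge2$. □

## 5. CONCLUDING REMARKS AND OPEN QUESTIONS

We have not proved Conjecture 1.3 in full. Section 2 does show what a counterexample must look like. For some coordinate, the heights of the admissible $k$-tuples skip a value, with $k\ge3$. The $k$ mates on one side of this gap are all covers of a single induced clutter.

After establishing $k\ge3$, that section makes no further use of strict polarity. A proof of the whole conjecture might use the mates on both sides of the gap to build an intersecting minor. The first cases left open are the following.

**Question 5.1.** *Does Conjecture 1.3 hold for sets of rank at most 3? Does it hold for sets whose clauses have cardinality at most 4?*

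Theorem 1.8 does not determine how the largest dimension of a strictly non-polar set grows with its degree, which is asked in Question 6.9 of [1]. In all 745 sets listed there, the dimension exceeds the degree by at most three.

**Question 5.2.** *Does every strictly non-polar set of degree $k$ have dimension at most $k+3$?*
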